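\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Twice-Ramanujan Lower Bound for\\ Uniformly Reweighted Spectral Sparsifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paschalidis and Zhuang used the solution of the Kadison-Singer problem to show that a graph with $n$ vertices, $m$ edges and leverage scores $O(n/m)$ has an $\epsilon$-spectral sparsifier with $O(n/\epsilon^2)$ edges, all reweighted by the same factor. They left open how far the constant can be reduced. We construct simple unweighted graphs, with leverage scores as close to equal as desired, on which every such uniformly reweighted sparsifier needs $(4-O(\epsilon))n/\epsilon^2$ edges. This is the leading constant of the ``twice-Ramanujan'' upper bound of Batson, Spielman, and Srivastava, and it is double the lower bound given by Alon-Boppana arguments. Uniformity is essential: when $n$ is large compared with $m/n$, the same graphs have sparsifiers with two edge weights and about $n/\epsilon^2$ edges. We first analyze a recursive graph with fixed leverage scores, using a pair of test vectors. We then transfer the bound to densities $m/n$ ranging from a large constant to a small multiple of $n$.
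\end{abstract}

\section{Introduction}

A sparsifier stands in for a dense graph by keeping a few of its edges and increasing their weights. The simplest sparsifiers multiply every retained edge by the same number, so that the only real choice is which edges to keep. Expanders approximate the complete graph in this way, and the Kadison-Singer theorem provides such approximations for all graphs whose edges are about equally important. We show that some of these graphs need twice as many edges as the complete graph does.

\subsection{Spectral Sparsification.}

The Laplacian of a graph $G=(V,E,w)$ is the symmetric matrix $L_G$ with
\[
x^TL_Gx=\sum_{e=\{u,v\}\in E}w_e\,(x(u)-x(v))^2 .
\]
We write $n=|V|$ and $m=|E|$.

\begin{definition}[Sparsifier]
An \emph{$\epsilon$-sparsifier} of $G$ is a graph $H$ on $V$, consisting of some edges of $G$ with new positive weights, such that
\[
(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .
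\]
It is \emph{uniform} if all of its weights are the same multiple of the original weights.
\end{definition}

The benchmark for the size of a sparsifier is due to Batson, Spielman, and Srivastava (BSS).

\begin{theorem}[Theorem 1.1 of \cite{BSS}, rescaled]\label{th:bss}
Let $d>1$ and $\epsilon=2\sqrt d/(d+1)$. Every weighted graph has an $\epsilon$-sparsifier with at most $\lceil d(n-1)\rceil$ edges.
\end{theorem}

For small $\epsilon$ this is about $4n/\epsilon^2$ edges. A large complete graph needs only about $2n/\epsilon^2$, because a nearly Ramanujan regular graph \cite{Fri} is a uniform sparsifier of it. This factor of two gives the twice-Ramanujan bound its name.

\subsection{Sparsifiers from the Kadison-Singer Problem.}

A uniform sparsifier cannot exist with few edges if some edge is too important to be either dropped or magnified. Importance is measured as follows.

\begin{definition}[Leverage score]
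The \emph{leverage score} $\ell_e$ of an edge $e$ is $w_e$ times the effective resistance between its endpoints.
\end{definition}

The leverage scores of a connected graph sum to $n-1$, so the most favorable case is that all of them are close to $n/m$. If they are at most $\ell$, the theorem of Marcus, Spielman, and Srivastava (MSS) \cite{MSS} splits the edges into two subgraphs $H$, each with
\begin{equation}\label{eq:half}
\left(\tfrac12-\kappa\sqrt\ell\right)L_G\preceq L_H\preceq\left(\tfrac12+\kappa\sqrt\ell\right)L_G ,
\end{equation}
where $\kappa$ is an absolute constant. Following a suggestion of Srivastava \cite{Sri}, Paschalidis and Zhuang iterate (\ref{eq:half}) with $\kappa=5$. They obtain $r$ parts, keep the smallest, and multiply its weights by $r$.

\begin{theorem}[Theorem 2.1 of \cite{PZ} and its proof]\label{th:pz}
For $0<\epsilon<1$, a graph with leverage scores $O(n/m)$ has a uniform $\epsilon$-sparsifier with $O(n/\epsilon^2)$ edges.
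\end{theorem}

They note that their argument falls short of the constant in Theorem \ref{th:bss}, and that its constants might be tightened.

\subsection{Our Contribution.}

We prove a limit on such tightening that applies to every method of choosing the edges. Define
\begin{equation}\label{eq:theta}
\theta=\theta(\epsilon)=\left(\frac{\sqrt{1+\epsilon}-\sqrt{1-\epsilon}}{2}\right)^2=\frac{1-\sqrt{1-\epsilon^2}}{2}=\frac{\epsilon^2}{4}+O(\epsilon^4).
\end{equation}

\begin{theorem}\label{th:main}
Let $0<\epsilon<1$ and $\eta>0$. There is a constant $c=c(\epsilon,\eta)>0$ such that, for all integers $n,D$ with $1/c\le D\le cn$, some connected simple unweighted graph $G$ on $n$ vertices has all its leverage scores in $[1/D,(1+\eta)/D]$ and satisfies the following. Here $m$ is its number of edges.
\begin{enumerate}
\item[(i)] Every $\epsilon$-sparsifier of $G$ has an edge of weight less than $(1+\eta)\,\theta\, m/n$.
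\item[(ii)] Every uniform $\epsilon$-sparsifier of $G$ has more than $\dfrac{1-\epsilon}{1+\eta}\cdot\dfrac n\theta$ edges.
\item[(iii)] Some $\epsilon$-sparsifier of $G$ has at most two distinct weights and at most $\lceil1/\epsilon^2\rceil n+K$ edges, where $K$ depends only on $\epsilon$, $\eta$ and $D$.
\end{enumerate}
\end{theorem}

For $\eta\le\epsilon$, the bound in (ii) is $(4-O(\epsilon))n/\epsilon^2$. Thus the leading constant in Theorem \ref{th:pz} cannot be made smaller than that of BSS, even for nearly equal leverage scores. By (iii), when $\epsilon$ is small and $n$ is large compared with $D$, a second weight reduces the number of edges by a factor of almost four.

Part (i) can be compared with BSS at every accuracy. If $\epsilon=2\sqrt d/(d+1)$, then $\theta=1/(d+1)$. Suppose that $G$ is partitioned into $r$ parts and that one of them, multiplied by $r$, is an $\epsilon$-sparsifier. Then the average part has
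\[
\frac mr>\frac{(d+1)\,n}{1+\eta}
\]
edges, which exceeds $dn$ when $\eta<1/d$. The proof of Theorem \ref{th:pz} bounds the size of its sparsifier by this average. It therefore cannot recover the edge count of Theorem \ref{th:bss} for any $d>1$, however good the partition is.

The same construction gives a lower bound for a single halving step.

\begin{theorem}\label{th:half}
Let $q\ge2$ be an integer, $0<\delta<\sqrt q/(q+1)$, and $\eta>0$. There is a connected simple unweighted graph $G$, with all leverage scores in $[1/q,(1+\eta)/q]$, in which no unweighted subgraph $H$ satisfies
\[
\left(\tfrac12-\delta\right)L_G\preceq L_H\preceq\left(\tfrac12+\delta\right)L_G .
\]
In particular, (\ref{eq:half}) fails for every constant $\kappa<1$.
\end{theorem}

Informally, the reason for the factor of two is the following. In a regular expander, the resistance across an edge is concentrated at its two endpoints. Half of the variance caused by selecting edges then lies on the diagonal of the Laplacian, and balancing the degrees cancels it. In Section \ref{sec:fixed} we build graphs in which the resistance across certain edges is spread over a long chain of subgraphs, each built in the same way. The share of the variance that can be cancelled vanishes as the chains grow. Section \ref{sec:dense} replaces vertices by complete bipartite graphs to reach the sizes and densities in Theorem \ref{th:main}.

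\subsection{Related Work.}

The earlier lower bounds that we know for graphs with nearly equal leverage scores stop at the Ramanujan value $2n/\epsilon^2$, which corresponds to $\kappa=1/\sqrt2$. For regular unweighted sparsifiers of the complete graph this is the Alon-Boppana theorem \cite{Nil}. Srivastava and Trevisan \cite{ST} extended it to weighted sparsifiers of large girth. Chen, Shi, and Trevisan \cite{CST} weakened the girth assumption, and suggested that the complete graph may be the hardest graph to sparsify. Theorem \ref{th:main} shows that this is false for uniform sparsifiers, even under nearly equal leverage scores. It does not address their suggestion for arbitrary weights.

The closest result with the constant $4$ is also in \cite{ST}: the BSS bound is optimal in an online game in which an adversary presents general vectors. For general vectors this constant is familiar from the edges of the Marchenko-Pastur law and the zeros of Laguerre polynomials \cite{BSS,MSS}. Our vectors are the edges of one graph, known in advance.

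As for upper bounds, Bownik, Casazza, Marcus, and Speegle \cite{BCMS} show that $\kappa=\sqrt2$ is valid in (\ref{eq:half}). Xie, Xu, and Zhu \cite{XXZ}, improving on Kyng, Luh, and Song \cite{KLS}, show that a sum of rank-one matrices with independent, finitely supported random coefficients has an outcome within three standard deviations of its mean. Keeping each edge of an unweighted graph with probability $\min\{1,9\ell/\epsilon^2\}$, this gives a uniform $\epsilon$-sparsifier with at most $9(1+\epsilon)\ell m/\epsilon^2$ edges. Polynomial-time versions with somewhat larger constants are now available; see \cite{JSS} and the references there.

Two ingredients of our proof have precedents. Using two test vectors whose relative sign alternates between levels is a standard device in Alon-Boppana arguments. Propagating a spectral constraint through nested gadgets until it fails is also the plan of Xu's counterexample to the Bilu-Linial conjecture \cite{Xu}, which concerns signed adjacency matrices.

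\section{A lower bound for fixed leverage scores}\label{sec:fixed}

Let $q\ge2$ and $k\ge1$ be integers, and put
\[
N=qk,\qquad C=N-k .
\]
We define unweighted graphs $\Gamma_j=\Gamma_j(q,k)$, each with two terminals.
\begin{itemize}
\item $\Gamma_0$ is the complete bipartite graph $K_{q,2C}$. Its terminals are two of the $q$ vertices on the first side.
\item $\Gamma_{j+1}$ consists of $N$ \emph{branches} joined in parallel between its terminals. A branch consists of $k$ copies of $\Gamma_j$ joined in series, followed by one more edge, called its \emph{link}.
\end{itemize}
These graphs are connected. They are also simple, since the two terminals are never adjacent.

For a weighting $s=(s_e)$ of the edges of an unweighted graph, write $L_s$ for the weighted Laplacian and $L$ for the unweighted one. The goal of this section is the following theorem.

\begin{theorem}\label{th:core}
Let $q\ge2$ be an integer, and let $0<a<b<1$ satisfy
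\begin{equation}\label{eq:hyp}
(q-1)(b-a)<2\sqrt q\left(\sqrt{a(1-a)}+\sqrt{b(1-b)}\right).
\end{equation}
There is a depth $j=j(q,a,b)$ such that, for every $k\ge1$, no weighting $s$ of $\Gamma_j(q,k)$ with values in $\{0\}\cup[1,\infty)$ satisfies $aL\preceq L_s\preceq bL$.
\end{theorem}

The role of $k$ is to bring the leverage scores down to $1/q$, and we check this first. We use the standard rules for electrical networks \cite[Chapter 2]{LP}. In particular, deleting edges cannot decrease a resistance, and identifying vertices cannot increase one. An edge with an endpoint of degree $x$ therefore has resistance at least $1/x$. By symmetry, every edge of $K_{x,y}$ has resistance $(x+y-1)/(xy)$.

\begin{lemma}\label{lem:lev}
The effective conductance between the terminals of $\Gamma_j$ is $C$. All leverage scores of $\Gamma_j$ lie in $[1/q,(1+2/k)/q]$.
\end{lemma}

\begin{proof}
In $\Gamma_0$, the harmonic function with terminal values $0$ and $1$ equals $1/2$ elsewhere, so its energy is $C$. If $\Gamma_j$ has conductance $C$, then a branch has resistance $1+k/C=N/C$. Hence $\Gamma_{j+1}$ also has conductance $C$.

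An edge in a copy of $\Gamma_0$ has an endpoint of degree $q$. Its resistance is thus at least $1/q$ and at most
\[
\frac{q+2C-1}{2qC}=\frac1q\left(1+\frac1{2k}\right).
\]

Every other edge is the link of some branch. Identifying the two ends of this branch leaves the link in parallel with a resistance $k/C$. So its leverage score is at least $k/(C+k)=1/q$. For the upper bound, keep only this branch and the $N-1$ branches parallel to it. The link is then in parallel with a resistance
\[
\frac kC+\frac{N}{(N-1)C}\le\frac{k+2}{C},
\]
so its leverage score is at most $(k+2)/(N+2)\le(1+2/k)/q$.
\end{proof}

Now fix $q,a,b$ as in Theorem \ref{th:core}. Let $\Sigma=\{0\}\cup[1,q]$, and call a weighting \emph{admissible} if its values lie in $\Sigma$. We test the two spectral inequalities together, with one vector for each:
\[
\Psi_s(f,g)=f^T(L_s-aL)f+g^T(bL-L_s)g .
\]
If $aL\preceq L_s\preceq bL$, then $\Psi_s\ge0$. The quantity $\Psi_s(f,g)$ is a sum over edges. It is unchanged by adding a constant to $f$ or $g$, or by changing the sign of either. The \emph{drop} of a vector is its value at the second terminal minus its value at the first.

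\begin{definition}
A point $(t,W)\in(0,\infty)\times\mathbb R$ is \emph{attained at depth $j$} if, for every $k\ge1$ and every admissible weighting $s$ of $\Gamma_j(q,k)$, there are vectors $f$ with drop $t$ and $g$ with drop $1$ such that $\Psi_s(f,g)\le NW$.
\end{definition}

We want to attain a point with $W<0$. To describe the effect of one level of the recursion, define
\[
P_\sigma(t,W;z)=(\sigma-a)\,t^2(1-z)^2+(b-\sigma)(1+z)^2+qWz^2 .
\]
Here $\sigma$ will be the weight of a link, and $z$ will determine the drops across the rest of its branch. Let $\Omega$ be the set of $(t,W)\in(0,\infty)\times\mathbb R$ such that
\begin{equation}\label{eq:omega}
\text{for every $\sigma\in\Sigma$ there is $z\in\mathbb R$ with }P_\sigma(t,W;z)<W .
\end{equation}

\begin{lemma}\label{lem:step}
Every point of $\Omega$ has a neighborhood $U\subseteq\Omega$, open in $\mathbb R^2$, with the following property. If some point of $U$ is attained at depth $j$, then every point of $U$ is attained at depth $j+1$.
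\end{lemma}

\begin{proof}
Fix a point of $\Omega$. For each $z$, the inequality in (\ref{eq:omega}) holds on an open set of values of $\sigma$. Since $\Sigma$ is compact, a finite set $Z$ of values of $z$ serves all of $\Sigma$. The function
\[
\Phi(t,W,t',W')=\max_{\sigma\in\Sigma}\,\min_{z\in Z}\Big[(\sigma-a)(t'-zt)^2+(b-\sigma)(1+z)^2+qWz^2\Big]-W'
\]
is continuous. It is negative when $(t,W)$ and $(t',W')$ both equal our point. Choose an open neighborhood $U\subseteq(0,\infty)\times\mathbb R$ with $\Phi<0$ on $U\times U$. Setting $(t',W')=(t,W)$ shows that $U\subseteq\Omega$.

Suppose that $(t,W)\in U$ is attained at depth $j$, and let $(t',W')\in U$. Take any $k$ and any admissible weighting $s$ of $\Gamma_{j+1}$. Give $f$ the terminal values $0,t'$ and give $g$ the terminal values $0,1$. We extend them to each branch separately.

Let $\sigma$ be the weight of the link of the branch, and let $z\in Z$ minimize the bracket above. The $i$th copy of $\Gamma_j$ in the branch has vectors $f_i,g_i$ with drops $t,1$ and with $\Psi_s(f_i,g_i)\le NW$ on that copy. Define $f$ and $g$ on this copy to be
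\[
\frac zk\,f_i\qquad\text{and}\qquad-\frac zk\,g_i ,
\]
shifted by constants to agree with the values already assigned at its first terminal. Together, the $k$ copies contribute at most $k(z/k)^2NW=qWz^2$ to $\Psi_s(f,g)$.

Across these copies, $f$ changes by $zt$ and $g$ changes by $-z$. The differences across the link are therefore $t'-zt$ and $1+z$, and the link contributes $(\sigma-a)(t'-zt)^2+(b-\sigma)(1+z)^2$. As $\Phi<0$, the whole branch contributes less than $W'$. Summing over the $N$ branches gives $\Psi_s(f,g)<NW'$.
\end{proof}

\begin{remark}
The mechanism is easiest to see for $a=\frac12-\delta$, $b=\frac12+\delta$ and weights in $\{0,1\}$. One can then keep $t=1$, and minimizing over $z$ replaces $W\ge0$ by $2\delta-1/(2\delta+qW)$. This map has no nonnegative fixed point when $\delta<\sqrt q/(q+1)$, so its iterates eventually become negative. For general $a$ and $b$, we must vary $t$ as $W$ decreases, to balance retained links against discarded ones. The next lemma shows that a suitable $t$ always exists.
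\end{remark}

\begin{lemma}\label{lem:slice}
For every $W\ge0$, the set $\{t:(t,W)\in\Omega\}$ is a nonempty interval.
\end{lemma}

\begin{proof}
The set is $A\cap B$, where
\begin{align*}
A&=\{t>0: P_0(t,W;z)<W\text{ for some }z\},\\
B&=\{t>0: \text{for every }\sigma\in[1,q],\ P_\sigma(t,W;z)<W\text{ for some }z\}.
\end{align*}
Both sets are open, the second by the compactness argument in Lemma \ref{lem:step}. The function $P_0$ is nonincreasing in $t$, and $P_\sigma$ is nondecreasing in $t$ for $\sigma\ge1$. At $z=0$ we have $P_0=b-at^2$, and $P_\sigma\le qt^2-(1-b)$ for $\sigma\in[1,q]$. So $A$ contains all large $t$, and $B$ contains all small $t$. It follows that $A=(t_0,\infty)$ and $B=(0,t_1)$ with $t_0<\infty$ and $t_1>0$.

Suppose that $A\cap B$ is empty. Then some $t>0$ lies in neither set. For this $t$ and some $\sigma\in[1,q]$,
\[
P_0(t,W;z)\ge W\quad\text{and}\quad P_\sigma(t,W;z)\ge W\qquad\text{for all }z\in\mathbb R .
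\]
The first inequality at $z=-1$ gives $(q-1)W\ge4at^2$, so $W>0$.

Each of the two inequalities says that a polynomial of the form
\[
x(1-z)^2+y(1+z)^2+qWz^2-W=(x+y+qW)z^2-2(x-y)z+(x+y-W)
\]
is nonnegative on $\mathbb R$. This forces $(x-y)^2\le(x+y+qW)(x+y-W)$, which rearranges to $(q-1)(x+y)\ge qW-4xy/W$. Substituting $(x,y)=(-at^2,b)$ and $(x,y)=((\sigma-a)t^2,b-\sigma)$ gives
\begin{align}
(q-1)(b-at^2)&\ge qW+\frac{4ab\,t^2}{W},\label{eq:d0}\\
(q-1)\big((\sigma-a)t^2-(\sigma-b)\big)&\ge qW+\frac{4(\sigma-a)(\sigma-b)\,t^2}{W}.\label{eq:d1}
\end{align}
Averaging (\ref{eq:d0}) and (\ref{eq:d1}) with weights $1-a/\sigma$ and $a/\sigma$, we obtain
\[
(q-1)(b-a)\ge qW+\frac{4a(\sigma-a)\,t^2}{W}.
\]
Averaging them with weights $1-b/\sigma$ and $b/\sigma$ and dividing by $t^2$, we obtain
\[
(q-1)(b-a)\ge\frac{4b(\sigma-b)}{W}+\frac{qW}{t^2}.
\]
Multiply the last two inequalities and apply the Cauchy-Schwarz inequality, pairing the terms in the order written. Both $t$ and $W$ cancel, leaving
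\[
(q-1)(b-a)\ge2\sqrt{q\,b(\sigma-b)}+2\sqrt{q\,a(\sigma-a)} .
\]
Since $\sigma\ge1$, this contradicts (\ref{eq:hyp}).
\end{proof}

We can now move through $\Omega$ from large $W$ to negative $W$.

\begin{proof}[Proof of Theorem \ref{th:core}]
Let $\Omega_+=\Omega\cap\{W\ge0\}$. We claim that $\Omega_+$ is connected. Suppose it is the disjoint union of two nonempty relatively open sets. By Lemma \ref{lem:slice}, each slice with fixed $W\ge0$ is nonempty and lies in just one of them. Since $\Omega$ is open, their projections to the $W$-axis are relatively open in $[0,\infty)$. These projections partition $[0,\infty)$, which is impossible.

Let $R$ be the set of points of $\Omega_+$ that are attained at some depth. By Lemma \ref{lem:step}, both $R$ and $\Omega_+\setminus R$ are relatively open. To see that $R$ is nonempty, take $W>b-a$. The point $(1,W)$ lies in $\Omega$, because $P_\sigma(1,W;0)=b-a$. It is attained at depth $0$: if $f=g$ is the harmonic function with drop $1$, then $\Psi_s(f,g)=(b-a)C\le NW$ for every $s$. Hence $R=\Omega_+$.

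In particular, some point $(t,0)\in\Omega$ is attained at some depth. Applying Lemma \ref{lem:step} once more, a point with $W<0$ is attained at some depth $j$. So for every $k$, no admissible weighting of $\Gamma_j(q,k)$ satisfies $aL\preceq L_s\preceq bL$.

It remains to exclude weights larger than $q$. Given an edge $e$, let $x$ be the vector of least energy whose values at the endpoints of $e$ differ by $1$. If $L_s\preceq bL$, then Lemma \ref{lem:lev} gives
\[
s_e\le x^TL_sx\le b\,x^TLx=b/\ell_e<q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:half}]
Put $a=\frac12-\delta$ and $b=\frac12+\delta$, noting that $\delta<\frac12$. Squaring (\ref{eq:hyp}) turns it into $(q-1)^2\delta^2<q(1-4\delta^2)$, which is the assumption $\delta<\sqrt q/(q+1)$. Apply Theorem \ref{th:core} and Lemma \ref{lem:lev} with $k\ge2/\eta$. Finally, if $\kappa<1$, then $\kappa\sqrt{(1+\eta)/q}<\sqrt q/(q+1)$ for large $q$ and small $\eta$.
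\end{proof}

\section{Extension to general densities}\label{sec:dense}

We now prove Theorem \ref{th:main}. The graphs $\Gamma_j$ have only about $q$ edges per vertex, so we enlarge them in a way that keeps their leverage scores nearly equal.

\begin{definition}[Blow-up]
Let $F=\Gamma_j(q,k)$ have $\nu$ vertices and $\mu$ edges. Let $n$ and $D$ be integers such that
\[
M=\lfloor D/q\rfloor\ge1\qquad\text{and}\qquad Q=\lfloor n/\nu\rfloor-D\ge1 .
\]
Divide $n$ vertices as evenly as possible into \emph{clouds}, one for each vertex of $F$. The cloud of $v$ consists of $D$ \emph{hubs} and $Q_v\ge Q$ \emph{outer vertices}, with each hub joined to each outer vertex. For every edge $\{u,v\}$ of $F$, add a matching of $M$ edges between the hubs of $u$ and the hubs of $v$. Call the resulting graph $G$.
\end{definition}

This graph is connected and simple, and it has $m=D(n-\nu D)+M\mu$ edges.

\begin{lemma}\label{lem:blow}
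Every edge $e$ of $G$ satisfies
\[
\frac1D\le\ell_e\le\frac{1+2/k}{qM}+\frac{\nu(\mu+1)^2}{Q}.
\]
\end{lemma}

\begin{proof}
An edge in the cloud of $v$ has an endpoint of degree $D$ and lies in a copy of $K_{D,Q_v}$. Its resistance is therefore between $1/D$ and $1/D+1/Q$. This suffices because $qM\le D$.

Now let $e=\{x,y\}$ belong to the matching for an edge $\{u,v\}$ of $F$, and let $\rho$ be the resistance between $u$ and $v$ in $F$. Contracting every cloud gives $\ell_e\ge\rho/M\ge1/(qM)\ge1/D$.

For the upper bound, we exhibit a unit flow from $x$ to $y$; its energy is at least $\ell_e$ by Thomson's principle. Take the unit electrical flow from $u$ to $v$ in $F$. It has energy $\rho\le1$, so no edge carries more than one unit. Spread the flow on each edge evenly over the corresponding matching. This costs energy $\rho/M$.

Let $\xi_i$ be the resulting excess at hub $i$, counting the unit supply at $x$ and the unit demand at $y$. Within the cloud of any vertex $v'$, we have $\sum_i\xi_i=0$ and $\sum_i|\xi_i|\le\mu+1$. Send $\xi_i/Q_{v'}$ from hub $i$ to each outer vertex of this cloud. This restores conservation of flow at a cost of $\sum_i\xi_i^2/Q_{v'}\le(\mu+1)^2/Q$. Sum over the $\nu$ clouds and use $\rho\le(1+2/k)/q$.
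\end{proof}

Most edges of $G$ lie in the clouds. These are easy to sparsify if they may use a weight of their own, as the following standard computation shows.

\begin{lemma}\label{lem:easy}
Let $2\le h\le D$ and $T=\binom Dh$. In $K_{D,T}$, join each vertex on the second side to a different $h$-element subset of the first side, using edges of weight $D/h$. The result is a $(1/\sqrt h)$-sparsifier of $K_{D,T}$.
\end{lemma}

\begin{proof}
The two graphs have the same weighted degrees. Let $X$ be the $T\times D$ difference of their biadjacency matrices, so that the rows and columns of $X$ sum to zero. By symmetry, $X^TX$ is a multiple of the projection onto the complement of the constant vectors. Its trace is $T(D^2/h-D)$, and hence
\[
\|X\|^2=\frac{TD(D-h)}{h(D-1)}\le\frac{TD}{h}.
\]
Given a vector, let $x$ and $y$ be its restrictions to the first and second sides, each with its mean subtracted. Its energy in $K_{D,T}$ is at least $T\|x\|^2+D\|y\|^2$. Its energies in the two graphs differ by
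\[
2\,|\langle y,Xx\rangle|\le2\sqrt{TD/h}\,\|x\|\|y\|\le\frac{T\|x\|^2+D\|y\|^2}{\sqrt h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We first choose $F$. For an integer $q$, set
\[
p=\frac1{(1+\eta/2)\,\theta q},\qquad a=(1-\epsilon)p,\qquad b=(1+\epsilon)p .
\]
As $q\to\infty$, the left and right sides of (\ref{eq:hyp}) tend to
\[
\frac{2\epsilon}{(1+\eta/2)\theta}\qquad\text{and}\qquad\frac{2\left(\sqrt{1-\epsilon}+\sqrt{1+\epsilon}\right)}{\sqrt{(1+\eta/2)\theta}} .
\]
By (\ref{eq:theta}) we have $\epsilon=\sqrt\theta\,(\sqrt{1-\epsilon}+\sqrt{1+\epsilon})$, so the ratio of these limits is $(1+\eta/2)^{-1/2}<1$. Fix $q\ge2$ large enough that $b<1$ and (\ref{eq:hyp}) holds. Take $j$ from Theorem \ref{th:core}, fix $k>2/\eta$, and let $F=\Gamma_j(q,k)$. All of these choices depend only on $\epsilon$ and $\eta$.

Let $G$ be the blow-up of $F$ with parameters $n$ and $D$. As $c\to0$, uniformly over $1/c\le D\le cn$, we have
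\[
\frac{qM}{D}\to1,\qquad\frac QD\to\infty,\qquad\frac m{Dn}\to1 .
\]
For small enough $c$, the blow-up is therefore defined, and Lemma \ref{lem:blow} places its leverage scores in $[1/D,(1+\eta)/D]$. We may also assume that $(1+\eta/2)D\le(1+\eta)m/n$ and $D\ge\lceil1/\epsilon^2\rceil$.

To prove (i), let
\[
w=\frac Mp=(1+\eta/2)\,\theta qM\le(1+\eta)\,\theta\,\frac mn ,
\]
and suppose that $H$ is an $\epsilon$-sparsifier of $G$ with all weights at least $w$. For each edge $e$ of $F$, let $s_e$ be the total weight of $H$ on the matching for $e$, divided by $w$. Then $s_e\in\{0\}\cup[1,\infty)$. Given a vector $x$ on $F$, let $\bar x$ be its extension that is constant on each cloud. We have
\[
\bar x^TL_G\bar x=M\,x^TL_Fx\qquad\text{and}\qquad\bar x^TL_H\bar x=w\,x^TL_sx .
\]
Since $M/w=p$, it follows that $aL_F\preceq L_s\preceq bL_F$. This contradicts Theorem \ref{th:core}.

To prove (ii), let $H$ be a uniform $\epsilon$-sparsifier with $m'$ edges of weight $w'$. Taking traces in $L_H\succeq(1-\epsilon)L_G$ gives $w'm'\ge(1-\epsilon)m$. Part (i) gives $w'<(1+\eta)\theta m/n$, and the bound on $m'$ follows.

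To prove (iii), let $h=\lceil1/\epsilon^2\rceil$ and $T=\binom Dh$. Split the outer vertices of each cloud into groups of $T$, with fewer than $T$ left over. Apply Lemma \ref{lem:easy} to the edges between each group and the hubs of its cloud. Keep all other edges of $G$ with weight $1$. Laplacians add over edge-disjoint subgraphs, so the result is an $\epsilon$-sparsifier. Its weights lie in $\{1,D/h\}$, and it has at most $hn+\nu DT+M\mu$ edges.
\end{proof}

\section{Conclusions \& Further Directions}

For unweighted graphs with nearly equal leverage scores, the best leading constant for uniform sparsifiers as $\epsilon\to0$ is at least $4$, and by \cite{XXZ} it is at most $9$. The best constant $\kappa$ in (\ref{eq:half}) is at least $1$, and by \cite{BCMS} it is at most $\sqrt2$. We have not proved matching upper bounds. Our edge count applies only to uniform sparsifiers, so it does not rule out deriving Theorem \ref{th:bss} from MSS with unequal weights, such as those produced in Section 3 of \cite{PZ}.

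Part (i) of Theorem \ref{th:main} suggests an exact question at each fixed accuracy. Does every graph have an $\epsilon$-sparsifier in which each retained edge $e$ is multiplied by at least $\theta(\epsilon)/\ell_e$? Our examples show that no larger number could replace $\theta(\epsilon)$, for any $\epsilon$. It would also be useful to have an explicit bound on the depth in Theorem \ref{th:core}, and hence on $c(\epsilon,\eta)$, since the connectedness argument does not supply one.

\end{document}
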